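# Multilevel randomized projection: spectral embeddings with a large eigengap at constant cost per node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized range finder for spectral clustering makes on the order of $\log n$ passes over the edges, because its test matrix is almost orthogonal to the target eigenspace. We remove both the logarithm and the dependence on the number of edges, assuming that a degree or a random neighbor can be obtained in constant time. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the lazy random walk on an arbitrary weighted graph, and suppose that a number $\mu\in[1/2,1)$ with $\mu_k\ge\mu$ is given. For fixed $k$, $\varepsilon$ and $\delta$, we use $O(n/(1-\mu))$ operations to compute a $k$-dimensional subspace that, with probability $1-\delta$, lies within $\delta$ of the span of the eigenvectors with eigenvalues at least $\mu^{2+\varepsilon}$. If $\mu_{k+1}<\mu^{2+\varepsilon}$, this approximates the spectral embedding, and for constant $\mu$ the cost is $O(n)$. No random graph model, degree bound or incoherence is assumed. The exponent improves to $1+\varepsilon$ when few eigenvalues exceed $\mu^{2+\varepsilon}$. For weighted graphs and $\mu\ge0.95$, we prove that $\Omega(n/(1-\mu))$ neighbor queries are necessary already for $k=2$.

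## 1. Introduction

Spectral clustering groups the $n$ nodes of a graph according to the rows of $k$ leading eigenvectors [15, 16]. These eigenvectors are commonly approximated by subspace iteration from a Gaussian test matrix [2, 8, 13]. A Gaussian vector has squared overlap about $1/n$ with each of them. On a graph with $m$ edges and eigengap $\gamma$, the iteration therefore costs $O(m\gamma^{-1}\log n)$ for fixed $k$, and its Krylov variant costs $O(m\gamma^{-1/2}\log n)$ for the products alone [14]. For general symmetric matrices accessed through matrix-vector products, the logarithm cannot be avoided [17].

A graph offers more than products, and three lines of work make use of this. Eom, Hwang, Kim, and Jang [4] adapt the test matrix to the degrees, which are proportional to the leverage scores in a population block model. Their gain depends on degree heterogeneity and disappears on regular graphs. They leave open the design of sketches that learn the leverage during the iteration or use more of the graph than its degrees. Sparsification reduces the number of edges to order $n\log n$ while preserving well-separated clusters [18], but an eigensolver must still be run afterwards. Finally, collisions of random walks can reveal the cluster of a single node of a bounded-degree graph in sublinear time [3, 5, 6, 11]. When the conductance parameters are constants, these bounds cost a positive power of $n$ per node, so that treating all nodes is more expensive than subspace iteration.

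The embedding itself consists of only $nk$ numbers. Can a test matrix be good enough, and cheap enough, for the embedding to be computed at a constant cost per node? We answer this positively for every graph with a sufficiently large eigengap. Throughout, degrees and random neighbors are available at unit cost, and a lower bound $\mu\in[1/2,1)$ on the $k$th eigenvalue $\mu_k$ of the lazy walk is given. For fixed $k$, $\varepsilon$, accuracy and failure probability, we obtain the following results.

- We introduce *multilevel randomized projection*, which builds a test matrix in $O(n/(1-\mu))$ operations. Its sampling rate first falls and then rises, and its samples follow the leverage scores of the current iterate.
- Suppose that at most $n^{1-c}$ eigenvalues exceed $\mu^{2+\varepsilon}$, where $c>0$ is fixed and $n$ is large. We prove that one further sampled product then approximately reaches the span of the eigenvectors with eigenvalues at least $\mu^{1+\varepsilon}$ (Theorem 4.2).
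- For every weighted graph, we obtain the same conclusion at the same cost with $\mu^{2+\varepsilon}$ in place of $\mu^{1+\varepsilon}$ (Theorem 4.3). This gives the spectral embedding whenever $\mu_{k+1}<\mu^{2+\varepsilon}$ (Corollary 4.4).
- For $\mu\ge0.95$, we show that the order $n/(1-\mu)$ is optimal among algorithms that access a weighted graph in this way (Theorem 4.5).

We know of no earlier $O(n)$ bound, even for bounded-degree graphs with $k=2$ and a constant gap.

Several ingredients have precedents. Estimating a power of the walk matrix by letting two families of walks collide goes back to Goldreich and Ron [6], and the closest use of this idea is that of Gluch et al. [5]. Our convergence argument treats the algorithm as a noisy power method in the sense of Hardt and Price [9]. Iteration with randomly sparsified vectors is studied by Lim and Weare [12]. Dimension-independent costs for sparse matrices are obtained in [7] when a starting vector with dimension-independent overlap is supplied, whereas our task is to find such a start. Our sampling law is a defensive mixture [10]. The treatment of graphs with many large eigenvalues rests on an observation of Arora, Barak, and Steurer [1].

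Section 2 fixes the notation and the access model. The algorithms appear in Section 3 and their guarantees in Section 4, followed by open questions in Section 5. The appendices contain all proofs.

## 2. Preliminaries

### 2.1. Spectral embedding

Let $A\in\mathbb R^{n\times n}$ be symmetric and entrywise nonnegative, with degrees $d_y=\sum_zA_{yz}>0$ and $D=\operatorname{diag}(d_y)$. The lazy walk and its symmetric form are
$$P=\tfrac12(I+D^{-1}A),\qquad T=D^{1/2}PD^{-1/2}=\tfrac12(I+D^{-1/2}AD^{-1/2}).$$
The matrix $T$ is the shifted operator of [4]. Its eigenvalues are $1=\mu_1\ge\dots\ge\mu_n\ge0$, with orthonormal eigenvectors $u_1,\dots,u_n$. The normalized Laplacian has eigenvalues $2(1-\mu_i)$. We write
$$Z=[u_1,\dots,u_k],\qquad \mathcal E(\theta)=\operatorname{span}\{u_i:\mu_i\ge\theta\}.$$

### 2.2. Subspace errors

Let $\angle(v,\mathcal E)$ be the angle between a nonzero vector and a subspace. For a matrix $Y$ of full column rank, $\angle(Y,\mathcal E)$ is the maximum of this angle over $\operatorname{range}(Y)$, and $\operatorname{orth}(Y)$ is an orthonormal basis of that range. If $Q$ has $k$ orthonormal columns, then
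$$\operatorname{dist}(Z,Q):=\|(I-QQ^\top)Z\|_2=\sin\angle(Q,\operatorname{range}(Z)).$$
This is the error measure of [4]. The trivial eigenvector can be discarded at the end: if $\operatorname{dist}(Z,Q)\le\delta<1$, then $\operatorname{range}(Q)\cap u_1^\perp$ has dimension $k-1$ and is within $\delta$ of $\operatorname{span}\{u_2,\dots,u_k\}$.

### 2.3. Access to the graph

An algorithm may read any degree. It may also make a *neighbor query* at a node $y$, which returns $z$ with probability $A_{yz}/d_y$, independently of earlier queries. Both actions have unit cost. Adjacency arrays of an unweighted graph support them without preprocessing. For an explicitly stored weighted graph, alias tables [19] support them after $O(m)$ work.

We count real arithmetic operations and draws of uniform or Gaussian variables at unit cost, and a dense singular value decomposition at its usual cubic cost.

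## 3. Multilevel randomized projection

The method is a subspace iteration in which each product is replaced by a sparse unbiased estimator. Long walks suppress more of the unwanted spectrum and therefore tolerate a lower sampling rate. We lengthen and then shorten the walks, so that the costs of the steps form a convergent series.

Fix $\varepsilon,\delta\in(0,1/2]$ and $\mu\in[1/2,1)$. Put
$$\tau=\lceil1/(1-\mu)\rceil,\quad H=T^\tau,\quad \rho=\mu^\tau,\quad \eta=\varepsilon/6,\quad b=\rho^{2+5\eta}.$$
Then $1/8\le\rho\le1/e$ and $b\ge\rho^{5/2}$. With a sufficiently large absolute constant $C_0$, define
$$r_0=\Bigl\lceil\frac{C_0}{\eta}\log\frac{k}{\eta\delta}\Bigr\rceil,\quad J=\Bigl\lceil\frac2\eta+\sqrt{\frac{\log n}{\eta}}\Bigr\rceil,\quad \Lambda=\lceil\rho^{-22r_0}\rceil,\quad \xi=\rho^{15(r_0+J)}.$$
The letter $C$ denotes constants that depend only on $\varepsilon$. The definitions give
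$$\rho^{\eta r_0}\le(\eta\delta/k)^{C_0},\quad \eta r_0\ge C_0,\quad \Lambda\le(k/\delta)^C,\quad \xi\ge(\delta/k)^Ce^{-C\sqrt{\log n}}. \tag{3.1}$$

### 3.1. Random-walk probes

Run the lazy walk from $y$ for $r\tau$ steps. If it ends at $z$, set
$$\omega_y^{(r)}=\sqrt{d_y/d_z}\;e_z,$$
where $e_z$ is a coordinate vector. A *probe of level $r$ at $y$*, denoted by $\varphi_y^{(r)}$, is the average of $M_r=\lceil b^{-2r}\rceil$ independent copies of $\omega_y^{(r)}$. Its moments involve
$$\Gamma_y^{(r)}=\operatorname{diag}\bigl(P^{r\tau}(z,y)\bigr)_{z=1}^n,\qquad c_y^{(r)}=\operatorname{trace}\Gamma_y^{(r)},\qquad \Psi_r=(H^{2r}+b^{2r}I)^{1/2}.$$

**Proposition 3.1.** *Omit the superscript $r$, and let $W_y=\mathbb E[\varphi_y\varphi_y^\top]$. Then $\mathbb E\,\omega_y=H^re_y$ and $\mathbb E[\omega_y\omega_y^\top]=\Gamma_y$. Moreover, $\sum_y\Gamma_y=I$, $\sum_yc_y=n$, and*
$$W_y\preceq\Gamma_y,\qquad W_y\preceq H^re_ye_y^\top H^r+b^{2r}\Gamma_y,\qquad \sum_yW_y\preceq\Psi_r^2.$$

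### 3.2. Adaptive sketch construction

Let $X\in\mathbb R^{n\times k}$ have orthonormal columns, and let $r,r'$ be levels with $|r-r'|=1$. Set
$$N_r=\lceil n\rho^{\eta r}\rceil,\qquad K_r=\lceil\Lambda nb^{2r}\rho^{\eta r}\rceil.$$
We construct a random matrix $B=B(X,r,r')$ in three stages.

1. Run $N_r$ *pilot walks* of length $r'\tau$ from uniformly random nodes. Run $N_r$ more, of length $r\tau$, each starting at $z$ with probability $\|X^\top e_z\|^2/k$. All these walks are independent. Let $a_y$ be the number that end at $y$.
2. Draw $y_1,\dots,y_{K_r}$ independently from the distribution $p_y=(1+a_y)/(n+2N_r)$.
3. For each $i$, draw fresh independent probes $\varphi_i$ and $\varphi_i'$ at $y_i$, of levels $r$ and $r'$, and put
$$B=\frac1{K_r}\sum_{i=1}^{K_r}\frac{\varphi_i'\varphi_i^\top}{p_{y_i}}. \tag{3.2}$$

Conditionally on the pilot walks, $\mathbb EB=H^{r+r'}$. The first family of pilots finds nodes whose probes have large variance, such as hubs with many low-degree neighbors. The second finds the nodes on which the next iterate may concentrate. The probabilities $p_y$ are known exactly, so that errors in the pilots cause no bias.

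**Algorithm 1** (multilevel randomized projection).

1. Draw a standard Gaussian matrix $G\in\mathbb R^{n\times k}$, and set $X_0=\operatorname{orth}(G)$.
2. Set $r_j=r_0+\min\{j,2J-j\}$ for $0\le j\le2J$.
3. For $j=0,\dots,2J-1$, draw $B_j=B(X_j,r_j,r_{j+1})$ and set $X_{j+1}=\operatorname{orth}(B_jX_j)$.
4. Set $\Omega=X_{2J}$. Independently for each $y$, let row $y$ of $\widehat H$ be the average of $\Lambda$ independent copies of $(\omega_y^{(r_0)})^\top$.
5. Return the test matrix $\Omega$ and the basis $Q=\operatorname{orth}(\widehat H\Omega)$.

The algorithm reports failure if a matrix to be orthonormalized has rank less than $k$.

### 3.3. Graphs with many large eigenvalues

If a large part of the spectrum of $H$ lies above $b$, the walks suppress too little noise. In that case, however, a few random nodes already overlap the leading eigenspace. The next algorithm tests for this situation first.

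**Algorithm 2** (arbitrary graphs).

1. Set $t=\lceil75(r_0+J)/\eta\rceil$ and $s=b^t\sqrt\xi/4$.
2. If $n\le\xi^{-7}$, let $x_1,\dots,x_\ell$ be all the nodes. Otherwise, draw $\ell=\lceil\xi^{-2}\rceil$ nodes independently and uniformly.
3. Let column $i$ of $\widehat Y$ be the average of $\lceil\ell/(\xi^3s^2)\rceil$ independent copies of $\omega_{x_i}^{(t)}$.
4. If the $k$th singular value of $\widehat Y$ is at least $s$, return its $k$ leading left singular vectors as $Q$. Otherwise, run Algorithm 1 and return its $Q$.

**Proposition 3.2.** *On every input, Algorithms 1 and 2 use at most $(k/\delta)^C\,n/(1-\mu)$ neighbor queries and operations.*

## 4. Analysis of multilevel randomized projection

### 4.1. The error of one step

Most of the Euclidean norm of a sparse iterate $h$ is noise that the next step will remove. We therefore follow the vector $\Psi_rh$. Let $\Pi_b$ be the orthogonal projector onto the eigenvectors of $H$ with eigenvalues greater than $b$. Its rank $\kappa$ is the number of eigenvalues of $T$ greater than $\mu^{2+5\varepsilon/6}$.

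**Theorem 4.1.** *Let $B=B(X,r,r')$, and fix $h\in\operatorname{range}(X)$. Put $v=\Psi_rh$ and $\Delta=\Psi_{r'}(B-H^{r+r'})h$. Then*
$$\mathbb E\|(I-\Pi_b)\Delta\|^2\le\frac{12}{\Lambda}\,b^{4r'-2r}\rho^{-2\eta r}\|v\|^2. \tag{4.1}$$
*For every orthogonal projector $\Pi$ that commutes with $H$,*
$$\mathbb E\|\Pi\Delta\|^2\le\frac{12}{\Lambda}\,b^{-4r}\rho^{-2\eta r}\,\frac{k\operatorname{rank}\Pi}{n}\,\|v\|^2. \tag{4.2}$$

Estimate (4.1) explains the exponent 2. A step multiplies the signal by about $\rho^{2r}$ or more, while it creates noise of relative size about $b^r$. Thus the signal dominates when $b$ is slightly smaller than $\rho^2$. Estimate (4.2) is the effect of the second family of pilots. It contains the average leverage $\operatorname{rank}(\Pi)/n$ and does not depend on the largest leverage score, so that localized eigenvectors need no separate treatment.

### 4.2. Range capture

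**Theorem 4.2.** *Suppose that $\mu_k\ge\mu$ and $\kappa\le\xi n$. With probability at least $1-\delta/2$, Algorithm 1 returns $\Omega$ and $Q$ such that*
$$\angle\bigl(Q,\mathcal E(\mu^{1+\varepsilon})\bigr)\le\delta$$
*and, for every integer $p\ge r_0\tau$, the matrix $T^p\Omega$ has rank $k$ and $\angle(T^p\Omega,\mathcal E(\mu^{1+\varepsilon}))\le\delta$.*

By (3.1), for fixed $k$, $\varepsilon$, $\delta$ and $c>0$, the condition on $\kappa$ holds when $\kappa\le n^{1-c}$ and $n$ is large. The last assertion concerns the use of $\Omega$ in an ordinary range finder, which then needs only $C\log(k/\delta)/(1-\mu)$ products, whatever the size of the graph.

**Theorem 4.3.** *For every weighted graph with $\mu_k\ge\mu$, Algorithm 2 uses at most $(k/\delta)^Cn/(1-\mu)$ neighbor queries and operations. With probability at least $1-\delta$, it returns $Q\in\mathbb R^{n\times k}$ with orthonormal columns such that*
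$$\sin\angle\bigl(Q,\mathcal E(\mu^{2+\varepsilon})\bigr)\le\delta.$$

Neither theorem requires a gap. When there is one, the target space is $\operatorname{range}(Z)$.

**Corollary 4.4.** *Suppose that $\mu_k\ge\mu$ and that one of the following conditions holds:*

*(a) $\mu_{k+1}<\mu^{2+\varepsilon}$;*

*(b) $\mu_{k+1}<\mu^{1+\varepsilon}$, and at most $\xi n$ eigenvalues of $T$ exceed $\mu^{2+\varepsilon}$.*

*Then Algorithm 2 in case (a), or Algorithm 1 in case (b), achieves $\operatorname{dist}(Z,Q)\le\delta$ with probability at least $1-\delta$, at cost at most $(k/\delta)^Cn/(1-\mu)$.*

For example, suppose that the $k$ smallest eigenvalues of the normalized Laplacian are at most a given $\lambda\in(0,1]$, and that the others exceed $(2+\varepsilon)\lambda$. By Bernoulli's inequality, (a) holds with $\mu=1-\lambda/2$. For fixed $k$, $\varepsilon$ and $\delta$, the embedding then costs $O(n/\lambda)$, even if the graph has order $n^2$ edges.

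### 4.3. Optimality

Writing the output takes $n$ operations. The factor $1/(1-\mu)$ is also necessary in the model of Section 2.3.

**Theorem 4.5.** *There are absolute constants $c,n_0>0$ with the following property. Let $\mu\in[0.95,1)$, and let $n\ge n_0$ be divisible by four. Suppose that a randomized algorithm makes at most $q$ adaptive neighbor queries. Suppose also that, for $k=2$, it achieves $\operatorname{dist}(Z,Q)\le1/2$ with probability at least $1/2$ on every weighted $n$-node graph with $\mu_2=\mu$ and $\mu_3\le\mu^{10}$. Then $q\ge cn/(1-\mu)$.*

This bound does not apply to algorithms that read the edge weights. On sparse graphs with $\mu$ very close to one, Krylov methods can be faster than ours.

## 5. Conclusion

When $\mu_k\ge\mu$ and $\mu_{k+1}<\mu^{2+\varepsilon}$, a spectral embedding of fixed dimension and accuracy can be computed with $O(1/(1-\mu))$ random-walk steps per node. This order is optimal for weighted graphs accessed through random neighbors. The leverage information needed by the sketch is collected during the iteration, so that no model for the graph is required.

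The results are asymptotic. The constants and the power of $k/\delta$ are large, and we report no numerical experiments. It remains open whether the dependence on $k$ can be made nearly linear. We also do not know whether $O(n)$ operations suffice for every constant gap when many eigenvalues lie between $\mu^2$ and $\mu$.

## Appendix A. Proofs for Section 3

*Proof of Proposition 3.1.* The mean is correct because $(H^r)_{yz}=\sqrt{d_y/d_z}\,P^{r\tau}(y,z)$. The matrix $\mathbb E[\omega_y\omega_y^\top]$ is diagonal, and by reversibility its entries are
$$(d_y/d_z)P^{r\tau}(y,z)=P^{r\tau}(z,y).$$
The rows of $P^{r\tau}$ sum to one, which gives $\sum_y\Gamma_y=I$ and $\sum_yc_y=n$. By independence,
$$W_y=(1-M_r^{-1})H^re_ye_y^\top H^r+M_r^{-1}\Gamma_y.$$
The three inequalities follow from $H^re_ye_y^\top H^r\preceq\Gamma_y$, from $M_r^{-1}\le b^{2r}$, and by summation over $y$. ∎

*Proof of Proposition 3.2.* A step from level $r$ to level $r'$ uses
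$$2N_r+K_r(M_r+M_{r'})=O(\Lambda n\rho^{\eta r}+b^{-2r})$$
walks, each of length at most $(r+1)\tau$. We apply $B$ in the factored form (3.2) and store only the nonzero rows of each iterate. Their number is at most the number of walks in the step that produced them. Rows and pilot counts are addressed through arrays of length $n$, which are initialized once and cleared after use.

Multiplication, orthonormalization and the construction of an alias table [19] for the new leverage scores then cost $O(k^2)$ per walk. To sample from $p$, choose a uniform entry from the list consisting of the $n$ nodes and the $2N_r$ pilot endpoints.

Each level occurs at most twice. We have $\sum_r(r+1)\rho^{\eta r}=O(\eta^{-2})$ and $\sum_{r\le r_0+J}(r+1)b^{-2r}=O(1/\xi)$. Including the first and last stages, Algorithm 1 costs
$$O\bigl(k^2\tau\,[\Lambda n(r_0+\eta^{-2})+1/\xi]\bigr).$$
The additional work in Algorithm 2 is at most $\xi^{-C}\tau$, since $\ell$, $t$, $1/s$ and the number of nonzero rows of $\widehat Y$ are all at most $\xi^{-C}$. The claim follows from (3.1) and $e^{C\sqrt{\log n}}\le e^{C^2/4}n$. ∎

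## Appendix B. Proofs for Section 4

In this appendix, $O(\cdot)$ hides absolute constants that do not depend on $C_0$.

### B.1. The error of one step

*Proof of Theorem 4.1.* Primes refer to level $r'$. A pilot of the first family ends at $y$ with probability $c_y'/n$. A pilot of the second family ends there with probability
$$g_y=\frac1k\sum_z\|X^\top e_z\|^2P^{r\tau}(z,y).$$
A binomial variable $a$ with parameters $N$ and $\theta$ satisfies
$$\theta\,\mathbb E\frac1{1+a}=\frac{1-(1-\theta)^{N+1}}{N+1}\le\frac1N.$$
Apply this to each family, and use $n\rho^{\eta r}\le N_r\le n$ and $1/p_y\le3n$. We obtain
$$(1+c_y')\,\mathbb E[1/p_y]\le6n\rho^{-\eta r},\qquad g_y\,\mathbb E[1/p_y]\le3\rho^{-\eta r}. \tag{B.1}$$

Let $w_y=h^\top W_yh$. Since $h\in\operatorname{range}(X)$, we have $h_z^2\le\|X^\top e_z\|^2\|h\|^2$. Also $\|h\|\le b^{-r}\|v\|$. Proposition 3.1 therefore gives
$$\sum_yw_y\le\|v\|^2,\qquad w_y\le h^\top\Gamma_yh\le kg_yb^{-2r}\|v\|^2. \tag{B.2}$$

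Given the pilots, the terms of (3.2) are independent and have mean $H^{r+r'}$. Given its node, the two probes in a term are independent. Bounding the variance of a term by its second moment, we get, for every fixed $F\succeq0$,
$$\mathbb E\|F^{1/2}(B-H^{r+r'})h\|^2\le\frac1{K_r}\sum_y\mathbb E[1/p_y]\,w_y\operatorname{trace}(FW_y'). \tag{B.3}$$

First take $F=(I-\Pi_b)\Psi_{r'}^2$. Then $\|F\|_2\le2b^{2r'}$ and $\|H^{r'}FH^{r'}\|_2\le2b^{4r'}$, so that
$$\operatorname{trace}(FW_y')\le2b^{4r'}(1+c_y').$$
The first inequalities in (B.1) and (B.2) bound (B.3) by $12n\rho^{-\eta r}b^{4r'}\|v\|^2/K_r$. This proves (4.1).

Next take $F=\Pi\Psi_{r'}^2$. Then
$$\sum_y\operatorname{trace}(FW_y')\le\operatorname{trace}(\Pi\Psi_{r'}^4)\le4\operatorname{rank}\Pi.$$
The second inequalities in (B.1) and (B.2) bound (B.3) by $12k\rho^{-\eta r}b^{-2r}\operatorname{rank}(\Pi)\|v\|^2/K_r$. This proves (4.2). ∎

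### B.2. Range capture

Let $\mathcal E_1=\mathcal E(\mu^{1+\eta})$. This space is contained in $\mathcal E(\mu^{1+\varepsilon})$ and is spanned by the eigenvectors of $H$ with eigenvalues at least $\rho^{1+\eta}$.

**Lemma B.1.** *Let $f\ge0$ be nondecreasing on $[0,1]$, with $\sigma=f(\rho^{1+\eta})>0$. Suppose that $v\ne0$, $\angle(v,\mathcal E_1)\le\pi/6$ and $\|\Delta\|\le\beta\sigma\|v\|$, where $\beta\le1/2$. Then $f(H)v+\Delta\ne0$ and*
$$\angle(f(H)v+\Delta,\mathcal E_1)\le\angle(v,\mathcal E_1)+2\beta.$$

*Proof.* The operator $f(H)$ is at least $\sigma$ on $\mathcal E_1$ and at most $\sigma$ on its orthogonal complement. Hence it does not increase the angle to $\mathcal E_1$, and $\|f(H)v\|\ge(\sqrt3/2)\sigma\|v\|$. Adding $\Delta$ leaves this vector nonzero and turns it by at most $\arcsin(2\beta/\sqrt3)\le2\beta$. ∎

*Proof of Theorem 4.2.*

**Step 1: the mean iteration.** Consider step $j$, and write $r=r_j$ and $r'=r_{j+1}$. For $h\in\operatorname{range}(X_j)$, with $v$ and $\Delta$ as in Theorem 4.1,
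$$\Psi_{r'}B_jh=f_j(H)v+\Delta,\qquad f_j(x)=x^{r'}(x^{2r'}+b^{2r'})^{1/2}\,\frac{x^r}{(x^{2r}+b^{2r})^{1/2}}.$$
The function $f_j$ is nondecreasing, and $x^{2r'}/\sqrt2\le f_j(x)\le\sqrt2\,x^{2r'}$ for $x\ge b$. Put $\sigma_j=f_j(\rho^{1+\eta})$. Since $r'\le r+1$, $\rho\in[1/8,1/e]$ and $r\ge C_0$,
$$\sigma_j^{-1}=O(\rho^{-2(1+\eta)r}),\qquad f_j(\rho)\ge\tfrac12\rho^{-2\eta r'}\sigma_j,\qquad f_j(\rho)\ge2\rho^{3r}. \tag{B.4}$$

**Step 2: the sampling errors.** We have $\kappa/n\le\xi\le b^{6r}$. Adding (4.1) to (4.2) with $\Pi=\Pi_b$ gives
$$\mathbb E\|\Delta\|^2=O\bigl(kb^{2r}\rho^{-2\eta r}\bigr)\|v\|^2=O\bigl(k\rho^{(4+8\eta)r}\bigr)\|v\|^2.$$
With $\Pi=ZZ^\top$, estimate (4.2) gives
$$\mathbb E\|Z^\top\Delta\|^2\le12k^2\rho^{22r_0-11r}\|v\|^2/n.$$

Condition on all earlier steps, and choose a basis of $\operatorname{range}(X_j)$ whose image under $\Psi_r$ is orthonormal. Summing these estimates over the basis bounds the expected squared Frobenius norms of the linear maps $v\mapsto\Delta$ and $v\mapsto Z^\top\Delta$. By Markov's inequality and (B.4), except with probability $O(k^3\rho^{\eta r})$,
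$$\|\Delta\|\le\rho^{\eta r}\sigma_j\|v\|,\qquad \|Z^\top\Delta\|\le\rho^{11r_0-6r}\|v\|/\sqrt n \tag{B.5}$$
hold simultaneously for all $h\in\operatorname{range}(X_j)$.

For the final product, Proposition 3.1 gives
$$\mathbb E\|(\widehat H-H^{r_0})h\|^2\le\|h\|^2/\Lambda\le\rho^{17r_0}\|\Psi_{r_0}h\|^2.$$
By the same argument, except with probability $k\rho^{15r_0}$,
$$\|(\widehat H-H^{r_0})h\|\le\rho^{r_0}\|\Psi_{r_0}h\|\quad\text{for all }h\in\operatorname{range}(\Omega). \tag{B.6}$$
The total failure probability is $O(k^3\rho^{\eta r_0}/\eta)$, which is at most $\delta/4$ by (3.1). We assume from now on that (B.5) and (B.6) hold at every stage that is executed.

**Step 3: the initial overlap.** With probability at least $1-\delta/8$, we have $\|G\|_F^2\le8nk/\delta$. The matrix $Z^\top G$ is a $k\times k$ standard Gaussian matrix. The distance from each of its columns to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $1-\delta/8$, all these distances exceed $\delta/(8k)$, and then its smallest singular value is at least $\delta/(8k^{3/2})$. Assume that both events hold.

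Take any nonzero $h_0\in\operatorname{range}(G)$, and put
$$h_{j+1}=B_jh_j,\qquad v_j=\Psi_{r_j}h_j,\qquad \alpha_j=\|Z^\top v_j\|/\|v_j\|.$$
The rest of the proof is deterministic. It shows in particular that $v_j\ne0$ for every choice of $h_0$, so that the rank never drops. Since $\mu_k\ge\mu$ and $\|\Psi_{r_0}\|_2\le\sqrt2$,
$$\alpha_0\ge\frac{\rho^{r_0}\delta^{3/2}}{32k^2\sqrt n}\ge\frac{\rho^{2r_0}}{\sqrt n}.$$

**Step 4: growth of the overlap.** Call step $j$ *expanding* if $\|v_{j+1}\|\ge\rho^{-\eta r_{j+1}}\sigma_j\|v_j\|$. We claim that, if none of the steps $0,\dots,j-1$ is expanding, then $v_j\ne0$ and
$$\alpha_j\ge n^{-1/2}\rho^{\,2r_0-\eta(r_1+\dots+r_j)/2}. \tag{B.7}$$
Step 3 proves this for $j=0$. Suppose that it holds for $j$. Since $\eta r_i\ge C_0\ge18$ and $r_j\le r_0+j$,
$$\alpha_j\ge n^{-1/2}\rho^{2r_0-9j}\ge n^{-1/2}\rho^{11r_0-9r_j}.$$
By (B.5) and (B.4), it follows that
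$$\|Z^\top\Delta\|\le\rho^{3r_j}\|Z^\top v_j\|\le\tfrac12f_j(\rho)\|Z^\top v_j\|.$$
The eigenvalues of $H$ on $\operatorname{range}(Z)$ are at least $\rho$, so that
$$\|Z^\top v_{j+1}\|\ge\tfrac12f_j(\rho)\|Z^\top v_j\|>0.$$
If step $j$ is not expanding, then (B.4) gives
$$\alpha_{j+1}\ge\frac{f_j(\rho)}{2\rho^{-\eta r_{j+1}}\sigma_j}\,\alpha_j\ge\tfrac14\rho^{-\eta r_{j+1}}\alpha_j\ge\rho^{-\eta r_{j+1}/2}\alpha_j.$$
This proves the claim.

Now $r_1+\dots+r_{2J}=2Jr_0+J^2$, while $\eta J\ge2$ and $\eta J^2>\log n$. If no step were expanding, (B.7) would give $\alpha_{2J}>1$. Hence some step is expanding.

**Step 5: the angle stays small.** Let $j$ be the first expanding step. By (B.5), the component of $v_{j+1}$ orthogonal to $\mathcal E_1$ has norm at most $2\sigma_j\|v_j\|$. Therefore
$$\sin\angle(v_{j+1},\mathcal E_1)\le2\rho^{\eta r_{j+1}}.$$
By Lemma B.1 and (B.5), each later step $i$ keeps the vector nonzero and adds at most $2\rho^{\eta r_i}$ to the angle, as long as the angle is at most $\pi/6$. The initial angle and all these increments sum to $O(\rho^{\eta r_0}/\eta)\le\delta/2<\pi/6$. By induction,
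$$\angle(v_{2J},\mathcal E_1)\le\delta/2.$$

For $p\ge r_0\tau$, we have $T^ph_{2J}=f(H)v_{2J}$ with the nondecreasing function
$$f(x)=x^{p/\tau}(x^{2r_0}+b^{2r_0})^{-1/2}.$$
Since $h_0$ was arbitrary, Lemma B.1 with $\Delta=0$ proves the assertion about $T^p\Omega$.

For $p=r_0\tau$, we also have $f(\rho^{1+\eta})\ge1/\sqrt2$. By (B.6), the lemma applies with $\beta=\sqrt2\rho^{r_0}$. It shows that $\widehat Hh_{2J}$ is nonzero and makes an angle of at most $\delta/2+3\rho^{r_0}\le\delta$ with $\mathcal E_1$. This proves the assertion about $Q$. ∎

### B.3. Arbitrary graphs

*Proof of Theorem 4.3.* The cost is given by Proposition 3.2. Let $E=[e_{x_1},\dots,e_{x_\ell}]$ and $Y=H^tE$. The numbers $c_x^{(t)}$ have average one, so that Proposition 3.1 gives $\mathbb E\|\widehat Y-Y\|_F^2\le\xi^3s^2$ for either choice of the nodes. Thus, except with probability $\xi$,
$$\|\widehat Y-Y\|_2\le\xi s. \tag{B.8}$$

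We first show that the output is accurate if (B.8) holds and the test in line 4 is passed. Let $\Pi$ project onto $\mathcal E(\mu^{2+\varepsilon})$. On the orthogonal complement, the eigenvalues of $H$ are less than $b\rho^\eta$. Since $\ell\le\xi^{-7}$ and $\rho^{\eta t}\le\xi^5$,
$$\|(I-\Pi)Y\|_2\le\sqrt\ell\,b^t\rho^{\eta t}\le4\xi s.$$
Every unit vector in $\operatorname{range}(Q)$ has the form $\widehat Yz$ with $\|z\|\le1/s$. Its distance from $\mathcal E(\mu^{2+\varepsilon})$ is therefore at most $5\xi\le\delta$.

If $\kappa\le\xi n$ and the test is not passed, Theorem 4.2 applies. It remains to show that the test is likely to be passed when $\kappa>\xi n$. By (B.8), it suffices that the $k$th singular value of $Y$ be at least $2s$. If all nodes are used, this singular value is at least $\rho^t\ge2s$.

Suppose instead that $n>\xi^{-7}$. The diagonal entries of $\Pi_b$ lie in $[0,1]$ and have average greater than $\xi$. Hence a fraction at least $\xi/2$ of them are at least $\xi/2$. Take $k$ disjoint groups of $\lfloor\ell/k\rfloor$ sampled nodes. Every group contains a node with such an entry, except with probability
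$$k\exp(-\xi\lfloor\ell/k\rfloor/2)\le4k^2\xi.$$
The off-diagonal part of $E^\top\Pi_bE$ has expected squared Frobenius norm at most $\ell^2\kappa/n^2\le4\xi^3$. Its norm is thus at most $\xi/4$, except with probability $64\xi$.

On these events, Weyl's inequality shows that $E^\top\Pi_bE$ has $k$ eigenvalues that are at least $\xi/4$. Since $Y^\top Y\succeq b^{2t}E^\top\Pi_bE$, the $k$th singular value of $Y$ is at least $b^t\sqrt\xi/2=2s$. In all cases, the failure probability is at most $\delta/2+(65+4k^2)\xi\le\delta$. ∎

*Proof of Corollary 4.4.* In case (a), $\mathcal E(\mu^{2+\varepsilon})=\operatorname{range}(Z)$, and Theorem 4.3 applies. In case (b), $\mathcal E(\mu^{1+\varepsilon})=\operatorname{range}(Z)$ and $\kappa\le\xi n$, so that Theorem 4.2 and Proposition 3.2 apply. ∎

### B.4. Optimality

*Proof of Theorem 4.5.* Let $N=n/2$ and $\theta=20(1-\mu)\le1$. For $\chi\in\{-1,1\}^N$ with $\sum_i\chi_i=0$, and also for $\chi=0$, define
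$$F_\chi=(1-\theta)I+\frac\theta N\Bigl(\mathbf 1\mathbf 1^\top+\frac9{10}\chi\chi^\top\Bigr),\qquad A_\chi=\begin{bmatrix}0&F_\chi\\F_\chi&0\end{bmatrix}.$$
All degrees equal one. For $\chi\ne0$, the eigenvalues of $F_\chi$ are $1$, $1-\theta/10$ and $1-\theta$. Consequently,
$$\mu_2=\mu,\qquad \mu_3=1-10(1-\mu)\le\mu^{10},\qquad u_2=(\chi,\chi)/\sqrt n.$$
Draw $\chi$ uniformly among the balanced sign vectors, and let $\mathcal S$ be the event $\|Q^\top(\chi,\chi)\|^2\ge3n/4$. When the algorithm runs on $A_\chi$, this event has probability at least $1/2$.

When the algorithm runs on $A_0$, its output is independent of $\chi$. On $\mathcal S$, one of the two columns of $Q$ yields a vector $w\in\mathbb R^N$ with $\|w\|\le1$ and $(w^\top\chi)^2\ge3N/8$, namely the sum of its two halves divided by $\sqrt2$. Independent signs are balanced with probability at least $1/(N+1)$. By Hoeffding's inequality, $\mathcal S$ now has probability at most
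$$p_0=4(N+1)e^{-3N/16}.$$

The answer to a neighbor query is a mixture of two laws. The component of weight $1-\theta$ does not depend on $\chi$. The component of weight $\theta$ has likelihood ratio at most $1.9$ with respect to its version for $\chi=0$. By convexity, each query contributes at most $\theta\log1.9\le\theta$ to the relative entropy. By the chain rule, the relative entropy between the two joint laws of $\chi$ and the output is at most $q\theta$. The data-processing inequality for the event $\mathcal S$ gives
$$q\theta\ge\tfrac12\log(1/p_0)-\log2.$$
For large $N$, the right-hand side is at least $N/12$. Hence $q\ge n/(480(1-\mu))$. ∎

## References

[1] S. Arora, B. Barak, and D. Steurer, *Subexponential algorithms for unique games and related problems*, J. ACM, 62 (2015).

[2] C. Boutsidis, P. Kambadur, and A. Gittens, *Spectral clustering via the power method – provably*, ICML, 2015.

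[3] A. Czumaj, P. Peng, and C. Sohler, *Testing cluster structure of graphs*, STOC, 2015.

[4] J. Eom, Y. Hwang, E. Kim, and Y. Jang, *Degree-stratified randomized projection for spectral clustering*, arXiv preprint, 2026.

[5] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, and C. Sohler, *Spectral clustering oracles in sublinear time*, SODA, 2021.

[6] O. Goldreich and D. Ron, *On testing expansion in bounded-degree graphs*, ECCC TR00-020, 2000.

[7] N. Hajlasz, C. Musco, J. Weare, and R. J. Webber, *Dimension-independent eigenvalue approximation for sparse matrices*, arXiv:2610.14620, 2026.

[8] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).

[9] M. Hardt and E. Price, *The noisy power method: a meta algorithm with applications*, NeurIPS, 2014.

[10] T. Hesterberg, *Weighted average importance sampling and defensive mixture distributions*, Technometrics, 37 (1995).

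[11] M. Kapralov, E. Kochetkova, and W. Wrzos-Kaminska, *Spectral clustering in birthday paradox time*, arXiv:2601.05883, 2026.

[12] L.-H. Lim and J. Weare, *Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra*, SIAM Rev., 59 (2017).

[13] P. Macgregor, *Fast and simple spectral clustering in theory and practice*, NeurIPS, 2023.

[14] C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, NeurIPS, 2015.

[15] A. Y. Ng, M. I. Jordan, and Y. Weiss, *On spectral clustering: analysis and an algorithm*, NeurIPS, 2001.

[16] R. Peng, H. Sun, and L. Zanetti, *Partitioning well-clustered graphs: spectral clustering works!*, SIAM J. Comput., 46 (2017).

[17] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.

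[18] H. Sun and L. Zanetti, *Distributed graph clustering and sparsification*, ACM Trans. Parallel Comput., 6 (2019).

[19] M. D. Vose, *A linear algorithm for generating random numbers with a given distribution*, IEEE Trans. Softw. Eng., 17 (1991).
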